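\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Risk}{\mathfrak{R}_n}
\newcommand{\fh}{\widehat{f}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dfc}{def}

\title{A Growing Radius Beats the Birg\'e--Massart Rate\\ in $C^{1,1}(\R^d)$ Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function can be fitted to $n$ noisy samples by least squares, subject to a bound $M$ on the Lipschitz constant of its gradient. \citet{GHMNX} let the radius $M$ grow as a small power of $n$, bounded the risk of the fit, and proved that the fit converges uniformly. For $d\ge5$, entropy methods bound the excess risk by the Birg\'e--Massart rate $n^{-2/d}$ when $M$ is fixed, and this bound deteriorates as $M$ grows.

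We show that the actual risk improves. For $d\ge5$, a smooth design density, and radii below an explicit power of $n$, the worst-case excess risk over the unit ball of $\dot C^{1,1}$ is $o(n^{-2/d})$ if and only if $M\to\infty$. For $d\ge9$ the gain is polynomial: a suitable radius gives the rate $n^{-\min\{8/(3d+8),\,12/(5d+4)\}}$ up to a logarithm. We also find the uniform error for every fixed $M>1$. Its order is the minimax rate $(\log n/n)^{2/(d+4)}$ for $d\le4$, and $n^{-1/d}$ for $d\ge5$. Finally, a growing radius gives uniform consistency exactly when $M=o((n/\log n)^{2/d})$.
\end{abstract}

\section{Introduction}

The simplest way to learn a function from data $(x_1,y_1),\dots,(x_n,y_n)$ is to minimize the empirical risk over a class of smooth functions. We study
\begin{equation}\label{eq:erm}
\fh\in\operatorname*{arg\,min}_{f\in\F_M}\frac1n\sum_{i=1}^n(y_i-f(x_i))^2,
\qquad \F_M=\{f\in C^1(\R^d)\mid \Lip(\nabla f)\le M\}.
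\end{equation}
The radius $M$ is usually viewed as a compromise. It must be large enough for $\F_M$ to contain the regression function $f^*$, and any further increase adds complexity.

The complexity of $\F_M$ changes character at $d=4$, where its entropy integral starts to diverge. For $d\ge5$, the entropy method of \citet{BM} bounds the excess risk by $n^{-2/d}$, whereas the minimax rate is $n^{-4/(d+4)}$ \citep{Stone}. Such losses are known to be real for related classes. \citet{KGGS} proved this for convex regression. \citet{Wang} obtained exact worst-case rates for convex and Lipschitz regression, allowing in the Lipschitz case a radius slightly larger than that of the truth. Faster rates for convex least squares at smooth strongly convex functions are studied in arXiv:2612.45956. For the uniform error, \citet{SZ} proved that univariate Lipschitz least squares is optimal. \citet{Peng} showed that it remains optimal for $d=2$ and is suboptimal for $d\ge3$.

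For $\F_M$ itself, \citet{GHMNX} showed how to compute \eqref{eq:erm}, building on \citet{HHM}. They take $M=n^{1/(2\widetilde d)}$ with $\widetilde d=\max\{d,5\}$. Their Theorem~7 compares the empirical and true risks uniformly over the class, and yields excess risk $O(n^{-1/(2\widetilde d)})$. Their Theorem~8 gives almost sure uniform convergence of $\fh$, with a proof that uses the smaller radius $n^{1/(16\widetilde d^2)}$.

We strengthen both conclusions. Our main finding is that a radius far larger than needed to contain $f^*$ lowers the risk. For $d\ge5$, no bounded radius improves on $n^{-2/d}$, but every radius that diverges slowly enough does (Theorem~\ref{thm:iff}). For $d\ge9$ the improvement is a power of $n$, already for the radius of Gustafson et al.\ (Theorem~\ref{thm:poly}). For the uniform error, we prove a bound that is sharp for fixed $M$ in every dimension, and we find the exact growth condition for consistency (Theorem~\ref{thm:unif}).

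Sections~\ref{sec:ext} and~\ref{sec:dual} recall the interpolation problem for $\F_M$ and its dual. Section~\ref{sec:unif} treats the uniform error. Sections~\ref{sec:poly} and~\ref{sec:iff} treat the excess risk, and Section~\ref{sec:disc} lists what remains open.

\subsection{Interpolation with a Prescribed Value of $\Lip(\nabla f)$}\label{sec:ext}

Let $B$ be the closed unit ball, $\|\cdot\|_\infty$ the supremum norm over $B$, and $\|\cdot\|$ the operator norm. Write $J_af(z)=f(a)+\nabla f(a)\cdot(z-a)$.

\begin{thm}[\citealp{Wells,LG}]\label{thm:ext}
Let $E\subset\R^d$ be closed and let $P_a$, $a\in E$, be affine functions. There is an $f\in\F_M$ with $J_af=P_a$ for all $a\in E$ if and only if
\begin{equation}\label{eq:wells}
P_a(z)-P_b(z)\le \tfrac M2\left(|z-a|^2+|z-b|^2\right)\qquad(a,b\in E,\ z\in\R^d).
\end{equation}
\end{thm}

For $x\in B$ and $0<t\le1$, the convex set $U=B\cap B(x,t)$ contains a ball of radius $t/2$. Taylor's theorem at the center of that ball gives
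\begin{equation}\label{eq:landau}
\sup_U|\nabla u|\le 2t^{-1}\sup_U|u|+3Mt\qquad(u\in\F_M).
\end{equation}

\begin{lem}\label{lem:ext}
Let $\kappa,\ell\in(0,1]$, $f\in\F_M$ and $g\in\F_{(1-\kappa)M}$, with $\|f-g\|_\infty\le M\ell^2$. Put $P_a=J_af$ for $a\in B$ and $P_a=J_ag$ otherwise. There are constants $K_\kappa,C_\kappa$ such that:
\begin{enumerate}
\item[(i)] If $|a-b|\ge K_\kappa\ell$, then \eqref{eq:wells} holds with $(1-\kappa/2)M$ in place of $M$.
\item[(ii)] We can change $f$ outside $B$, keeping it in $\F_M$, so that $|f-g|\le C_\kappa M\ell^2$ and $|\nabla(f-g)|\le C_\kappa M\ell$ on all of $\R^d$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:landau}, $|P_a(z)-J_ag(z)|\le M\ell^2+8M\ell|z-a|$. In (i) we have $|z-a|^2+|z-b|^2\ge K_\kappa^2\ell^2/2$. For large $K_\kappa$, the errors at $a$ and $b$ therefore sum to at most $\frac{\kappa M}{4}(|z-a|^2+|z-b|^2)$, which proves (i). For (ii), apply Theorem~\ref{thm:ext} with $E=B\cup\{a\mid\operatorname{dist}(a,B)\ge K_\kappa\ell\}$. Every point is within $K_\kappa\ell$ of $E$, so the bounds follow from Taylor's theorem.
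\end{proof}

\subsection{The Dual Problem}\label{sec:dual}

Fix distinct points $x_1,\dots,x_n$. Put $\ip uv=\frac1n\sum_iu_iv_i$ and $\|u\|_n^2=\ip uu$, where a function stands for its vector of values. Call $r\in\R^n$ \emph{balanced} if it is orthogonal to all affine functions. For balanced $r$ and $\phi\in\F_1$, define
\[
Z(r)=\sup_{u\in\F_1}\ip ru,\qquad \Gamma(r,\phi)=Z(r)-\ip r\phi\ge0 .
\]
For a triple $(i,j,z)\in\{1,\dots,n\}^2\times\R^d$, write $s=z-x_i$, $s'=z-x_j$ and $T=\frac12(|s|^2+|s'|^2)$.

\begin{thm}[\citealp{BB}, Theorem 1.1]\label{thm:dual}
For balanced $r$ there is a nonnegative measure $\pi$ on triples, with first marginal $\max(r_i,0)/n$ and second marginal $\max(-r_j,0)/n$, such that $\int T\,d\pi=Z(r)$ and
\begin{equation}\label{eq:mart}
\int a_i\cdot s\,d\pi=\int a_j\cdot s'\,d\pi=0\qquad\text{for all }a_1,\dots,a_n\in\R^d .
\end{equation}
\end{thm}

We call $\pi$ a \emph{plan} for $r$. Its mass is at most $\|r\|_n$, and $\int(u_i-u_j)\,d\pi=\ip ru$ for every $u\in\R^n$.

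For $\phi\in\F_1$, the two functions $\phi(z)-J_{x_i}\phi(z)+\frac12|s|^2$ and $J_{x_j}\phi(z)+\frac12|s'|^2-\phi(z)$ of $z$ are nonnegative and belong to $\F_2$. Their sum and their gradients are
\[
D_\phi=T+J_{x_j}\phi(z)-J_{x_i}\phi(z),\qquad
e=\nabla\phi(z)-\nabla\phi(x_i)+s,\qquad e'=\nabla\phi(x_j)+s'-\nabla\phi(z).
\]
A nonnegative $u\in\F_2$ satisfies $|\nabla u|^2\le4u$. Together with \eqref{eq:mart}, this gives
\begin{equation}\label{eq:defect}
|e|^2+|e'|^2\le4D_\phi,\qquad \int D_\phi\,d\pi=\Gamma(r,\phi).
\end{equation}

\section{$\dot C^{1,1}(\R^d)$ Regression}

Let $x_1,\dots,x_n$ be i.i.d.\ with a density $p$ on $B$ that is bounded above and away from zero. We observe $y_i=f^*(x_i)+\xi_i$, where the $\xi_i\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, are independent of each other and of the design. The excess risk of $f$ is $\|f-f^*\|_2^2=\int_B(f-f^*)^2p$.

The vectors of values of functions in $\F_M$ form a closed convex set, being the sum of a subspace and a compact convex set. The fitted vector is the projection of $y$ onto this set. Our results hold for every measurable choice of the minimizer $\fh$, and all other optimizers are also chosen measurably.

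The constants $c,C>0$ may depend on $d,\sigma,p$, and $n$ is assumed large. Fix a smooth even probability density $\theta$ supported in $B$, and put $\theta_t=t^{-d}\theta(\cdot/t)$. We use the scales
\[
\rho=n^{-1/d},\qquad \ell_M=\Big(\frac{\log n}{nM^2}\Big)^{1/(d+4)},\qquad
\varepsilon_M=M\ell_M^2=\Big(\frac{M^{d/2}\log n}{n}\Big)^{2/(d+4)} .
\]
Note that $\varepsilon_M^2=\log n/(n\ell_M^d)$. Call $M$ \emph{admissible} if $1\le M\le(n/\log n)^{2/d}$. In that case $\varepsilon_M\le1$ and $\ell_M\ge(\log n/n)^{1/d}$.

\subsection{Sample Complexity and Uniform Convergence}\label{sec:unif}

Let $\mathcal V$ be the class of functions for which $|u|$, $|\nabla u|$ and $\Lip(\nabla u)$ are at most $1$ on $[-3,3]^d$. The entropy integral for $\mathcal V$ loses a factor $\sqrt{\log n}$ when $d=4$. We avoid this with the Fourier smoothing argument of \citet{BL}.

\begin{lem}\label{lem:width}
Let $a_1,\dots,a_N\in[-1,1]^d$ and $0<t\le1$. Let $\omega(t)$ equal $1$, $\sqrt{1+\log(1/t)}$ or $t^{2-d/2}$ according as $d\le3$, $d=4$ or $d\ge5$. Then
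\[
\E\sup_{u\in\mathcal V}\sum_{i}\xi_i\,(u*\theta_t)(a_i)\le C\sqrt N\,\omega(t),\qquad
\E\sup_{u\in\mathcal V}\sum_{i}\xi_iu(a_i)\le C\big(\sqrt{N\log 2N}+N^{1-2/d}\big).
\]
\end{lem}

\begin{proof}
Multiply $u$ by a smooth cutoff that equals $1$ on $[-2,2]^d$ and is supported in $(-3,3)^d$, and extend it $2\pi$-periodically. By Parseval's identity, its Fourier coefficients satisfy $\sum_k(1+|k|)^4|u_k|^2\le C$. The sums $S_k=\sum_j\xi_j\exp(\mathrm ik\cdot a_j)$ have $\E|S_k|^2=\sigma^2N$. By the Cauchy--Schwarz and Jensen inequalities, the first expectation is at most
\[
C\Big(N\sum_{k\in\mathbb Z^d}(1+|k|)^{-4}|\widehat\theta(tk)|^2\Big)^{1/2}\le C\sqrt N\,\omega(t).
\]
For the second, use $|u-u*\theta_t|\le t^2/2$ and take $t=N^{-1/d}$.
\end{proof}

\begin{lem}\label{lem:event}
Let $t_n=C_0(\log n/n)^{1/d}$ with $C_0$ large. On an event $\G$ of probability at least $1-n^{-2}$, we have $\|\xi\|_n\le2\sigma$ and the following statements for all $t\in[t_n,1]$.
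\begin{enumerate}
\item[(i)] Each set $U=B\cap B(x,t)$, $x\in B$, contains between $cnt^d$ and $Cnt^d$ design points. For all $M$ and all $u\in\F_M$,
\begin{equation}\label{eq:sampling}
\sup_U|u|^2\le\frac{C}{nt^d}\sum_{x_i\in U}u(x_i)^2+CM^2t^4 .
\end{equation}
\item[(ii)] For each dyadic cube $Q$ with side $t$ and center $x_Q$,
\[
\sup_{u\in\mathcal V}\ \frac1{nt^d}\sum_{x_i\in Q}\xi_i\,u\Big(\frac{x_i-x_Q}t\Big)\le C\sqrt{\frac{\log n}{nt^d}}+\frac{C\rho^2}{t^2}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Apply the Chernoff bound to the $O(n)$ dyadic cubes that meet $B$ and have side between $t_n/(100\sqrt d)$ and $1$. This gives the counts in (i). It also gives at least $cnt^d$ points in each ball of radius $t/40$ inside $B$.

If $\delta=\sup_U|u|$ exceeds $Mt^2$, then $|\nabla u|\le5\delta/t$ on $U$ by \eqref{eq:landau}. Shrink $U$ by the factor $1/20$ toward a maximum point of $|u|$. The resulting set contains a ball of radius $t/40$, and $|u|\ge\delta/2$ on it. This proves \eqref{eq:sampling}.

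For (ii), condition on the design. If $Q$ contains $N\le Cnt^d$ points, the supremum of the sum is a $\sqrt N$-Lipschitz function of $\xi$. Apply Lemma~\ref{lem:width}, Gaussian concentration and a union bound. Gaussian concentration also bounds $\|\xi\|_n$.
\end{proof}

We can now bound the uniform error. Like \citet{SZ} and \citet{Peng}, we perturb $\fh$ near a point of largest error. Their perturbations use maxima and minima of Lipschitz functions, which do not preserve $\F_M$. We use an exponential weight instead, as in weighted energy estimates for elliptic equations.

\begin{thm}\label{thm:unif}
Let $d\ge1$.
\begin{enumerate}
\item[(i)] Fix $\kappa\in(0,1)$. On $\G$, for every bounded $f^*$ and every admissible $M$,
\[
\|\fh-f^*\|_\infty\le C_\kappa\Big(\inf_{g\in\F_{(1-\kappa)M}}\|g-f^*\|_\infty+\varepsilon_M+\sqrt M\,n^{-1/d}\Big).
\]
\item[(ii)] Let $f^*$ be continuous on $B$ and let $M=M_n\to\infty$. If $M_n=o((n/\log n)^{2/d})$, then $\|\fh-f^*\|_\infty\to0$ almost surely. Otherwise this convergence fails even in probability.
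\end{enumerate}
\end{thm}

\begin{proof}
(i) Constants here may depend on $\kappa$. Fix $g\in\F_{(1-\kappa)M}$ and put
\[
u=\fh-g,\qquad \delta=\|u\|_\infty=|u(x_0)|,\qquad \ell=\min\{1,\sqrt{\delta/M}\}.
\]
We may assume that $\delta$ exceeds a large multiple of $\varepsilon_M$. Then $\ell$ exceeds $\ell_M$ and a large multiple of $t_n$.

We first construct a weight $\chi$ with $\fh-\chi u\in\F_M$. If $\ell=1$, take $\chi=1$. If $\ell<1$, Lemma~\ref{lem:ext}(ii) lets us assume that $|u|\le CM\ell^2$ and $|\nabla u|\le CM\ell$ on $\R^d$. Take
\[
\chi(x)=\exp\Big(-\sqrt{1+|x-x_0|^2/(K\ell)^2}\Big).
\]
Then $|\nabla\chi|\le\chi/(K\ell)$ and $\|\nabla^2\chi\|\le\chi/(K\ell)^2$. For a large constant $K$, almost everywhere
\[
\|\nabla^2(\fh-\chi u)\|\le(1-\chi)M+\chi(1-\kappa)M+CM\chi/K\le M .
\]
In both cases the projection inequality gives $\ip{y-\fh}{\chi u}\ge0$, and hence
\begin{equation}\label{eq:basic}
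\ip\chi{u^2}\le\ip\xi{\chi u}+\delta\,\|g-f^*\|_\infty\ip\chi1 .
\end{equation}

By \eqref{eq:sampling} at $x_0$, with $t$ a small multiple of $\ell$, the left side is at least $c\delta^2\ell^d$. For the right side, use the dyadic cubes $Q$ of side $t\in(\ell/2,\ell]$ that meet $B$. We have $\sum_Q\chi(x_Q)\le C$, and so $\ip\chi1\le C\ell^d$. Moreover, $(\chi u)(x_Q+t\,\cdot)$ belongs to $C\delta\chi(x_Q)\mathcal V$. Summing Lemma~\ref{lem:event}(ii) over $Q$ and dividing \eqref{eq:basic} by $\delta\ell^d$, we obtain
\[
\delta\le C\Big(\|g-f^*\|_\infty+\sqrt{\log n/(n\ell^d)}+\rho^2/\ell^2\Big).
\]
The middle term is at most $\varepsilon_M$. The last term is $M\rho^2/\delta$ or $\rho^2$. This proves (i).

(ii) Sufficiency follows from (i), the density of smooth functions and the Borel--Cantelli lemma.

For necessity, pass to a subsequence on which $M\ge a(n/\log n)^{2/d}$ with $a>0$. Put $t=c_1(\log n/n)^{1/d}$ and place at least $cn/\log n$ disjoint balls of radius $2t$ in $B$. Call a ball \emph{marked} if it contains exactly one design point $x_i$, this point is within $t$ of the center, and $\xi_i>1$. For small $c_1$, each ball is marked with probability at least $n^{-1/2}$. By the multinomial formula, two balls are both marked with probability at most $1+o(1)$ times the product of their probabilities. By Chebyshev's inequality, some ball is marked with probability tending to one. Let $x_i$ be its design point.

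Suppose that $\|\fh-f^*\|_\infty\le\eta$ for a small constant $\eta<1$. Choose $g\in\F_{M/2}$ with $\|g-f^*\|_\infty\le\eta$, and apply Lemma~\ref{lem:ext}(i) with $\ell=\sqrt{2\eta/M}$. If $\eta$ is small in terms of $a$, then $t\ge K_{1/2}\ell$. The jets of $\fh$ then satisfy \eqref{eq:wells} with a positive margin, uniformly in $z$, for all pairs of distinct design points that include $x_i$. By Theorem~\ref{thm:ext}, we can slightly raise the fitted value at $x_i$ and keep all other fitted values. Since $y_i-\fh(x_i)>1-\eta$, this lowers the empirical risk, a contradiction.
\end{proof}

For $d\le4$ and admissible $M$ we have $\sqrt M\rho\le\varepsilon_M$. Thus every fixed $M>1$ attains the minimax uniform rate $(\log n/n)^{2/(d+4)}$ of \citet{Stone} over $f^*\in\F_1$. This includes the critical dimension $d=4$, with no additional logarithm. For $d\ge5$ the bound is $n^{-1/d}$, and Theorem~\ref{thm:iff}(i) will show that it is attained.

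\citet{GHMNX} compute the estimator \eqref{eq:erm}, but their risk bounds also impose $|f|,|\nabla f|\le M$ on $B$. When $\|\fh\|_\infty$ stays bounded, \eqref{eq:landau} gives $\|\nabla\fh\|_\infty=O(\sqrt M)$. These additional constraints are then inactive for large $M$.

\subsection{Excess Risk for a Large Radius}\label{sec:poly}

From now on $d\ge5$, so that $\ell_M^2=o(\rho)$ and $\sqrt{\log n/n}=o(\rho^2)$. We study
\[
\Risk(M)=\sup_{f^*\in\F_1}\E\min\{1,\|\fh-f^*\|_2^2\}.
\]
The truncation serves only to discard events of probability $O(n^{-2})$. Put
\[
\U=\{\phi\in\F_1\mid\|\phi\|_\infty\le1\},\qquad V=\sup_{\phi\in\U}\ip\xi\phi .
\]
Since $\U\subset C\mathcal V$, Lemmas~\ref{lem:width} and~\ref{lem:event} give $\E V\le C\rho^2$, and $V\le C\rho^2$ on $\G$.

We compare $\fh$ with the fit $\fh_0\in\F_M$ to the pure noise $\xi$. The next lemma combines symmetry with the observation of \citet{KPR} that least squares has small variance even when its risk is large.

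\begin{lem}\label{lem:zero}
For each admissible $M$ there is an event $\G_M\subset\G$ of probability at least $1-2n^{-2}$ on which $\|\fh_0\|_\infty\le C\varepsilon_M$.
\end{lem}

\begin{proof}
Cover $B$ by at most $n$ sets $U$ as in Lemma~\ref{lem:event}, with $t=C_0\ell_M$, and condition on the design. Restrict $\fh_0$ to the $N\ge cnt^d$ design points in $U$, and project this vector orthogonally onto the affine functions. Each of the at most $d+1$ orthonormal coordinates of the projection is an odd $1$-Lipschitz function of $\xi$. By Gaussian concentration, with probability at least $1-n^{-2}$ all coordinates, for all $U$, are $O(\sqrt{\log n})$.

On $U$, the function $\fh_0$ is within $Mt^2$ of an affine function. Its root mean square over the $N$ points is therefore at most $Mt^2+C\sqrt{\log n/N}\le C\varepsilon_M$. Now apply \eqref{eq:sampling}.
\end{proof}

\begin{lem}\label{lem:compare}
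Let $M\ge2$ be admissible and $f^*\in\F_1$. Put
\[
r=y-\fh,\qquad r^0=\xi-\fh_0,\qquad w=r-r^0,\qquad \phi=\fh_0/M .
\]
Then $r$ and $r^0$ are balanced, their norms are at most $\|\xi\|_n$, and $\Gamma(r^0,\phi)=0$. On $\G_M$,
\begin{gather}
\|w\|_n^2+M\,\Gamma(r,\phi)\le\ip w{f^*}\le Z(r)+Z(r^0)\le C\rho^2,\label{eq:compare}\\
\|\fh-f^*\|_2^2\le C\big(\|w\|_n^2+\varepsilon_M^2\big).\label{eq:transfer}
\end{gather}
\end{lem}

\begin{proof}
The residuals are balanced because $\F_M$ is invariant under adding affine functions. Comparison with $f^*$ and with $0$ bounds their norms. The projection inequality says that $MZ(r)=\ip r\fh$ and $MZ(r^0)=\ip{r^0}{\fh_0}$. Since $\fh-\fh_0=f^*-w$ at the design points,
\[
M\,\Gamma(r,\phi)=\ip r{\fh-\fh_0}\le\ip w{\fh-\fh_0}=\ip w{f^*}-\|w\|_n^2 .
\]
This is the first inequality in \eqref{eq:compare}. The second holds because $\pm f^*\in\F_1$.

On $\G_M$ we have $\|\phi\|_\infty\le C\ell_M^2\le\rho$. Hence
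\[
Z(r^0)=\ip{\xi-M\phi}\phi\le V,\qquad Z(r)=\Gamma(r,\phi)+Z(r^0)+\ip w\phi\le\Gamma(r,\phi)+V+\rho\|w\|_n .
\]
As $M\ge2$, the first two inequalities now give $\|w\|_n^2+M\Gamma(r,\phi)\le C\rho^2$, and the third follows.

For \eqref{eq:transfer}, sum \eqref{eq:sampling} over a cover of $B$ with bounded overlap and $t=C_0\ell_M$. Then use $\|\fh-f^*\|_n\le\|w\|_n+\|\fh_0\|_\infty$.
\end{proof}

The bound \eqref{eq:compare} has the Birg\'e--Massart order. To improve it, we replace $f^*$ by a nearby function that is almost orthogonal to both residuals. When $D_\phi=0$, the gradient $\nabla\phi$ changes by exactly $-s$ from $x_i$ to $z$, and by $s'$ from $x_j$ to $z$. For a symmetric matrix $A$, the increments of $x^\top Ax-\nabla\phi(x)^\top A\nabla\phi(x)$ are then linear in $s$ and $s'$, so they integrate to zero by \eqref{eq:mart}. The next lemma applies this cancellation with a variable matrix. Call a triple \emph{$\ell$-long} if $\max\{|s|,|s'|\}>4\ell$.

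\begin{lem}\label{lem:cancel}
Let $f,\phi\in\F_1$ and $0<\ell\le h$. Let $b:\R^d\to\R^d$ be smooth, with $|\nabla\phi-b|\le\ell$ on $\R^d$. Suppose that
\[
\beta(x):=\sup_{B(x,4\ell)}\big(\|\nabla b\|+\ell\|\nabla^2b\|\big)
\]
is bounded by a constant depending only on $d$. Then there is a function $\psi$ with $|\psi-f|\le h^2$ such that, for every balanced $r$ with plan $\pi$,
\[
|\ip r\psi|\le C\ell\sqrt{\|r\|_n\Gamma(r,\phi)}+\frac{C\ell}hZ(r)+C\int\big(\beta(x_i)+\beta(x_j)+\mathbf 1_{\ell\text{-long}}\big)\,T\,d\pi .
\]
\end{lem}

\begin{proof}
Put $g=f*\theta_h$, $A=\nabla^2g$, $G=\nabla\phi-b$, and
\[
\psi=g-\tfrac12G^\top AG .
\]
We have $|g-f|\le h^2/2$ and $\|A\|\le1$, so $|\psi-f|\le h^2$. Also $\|\nabla A\|\le C/h$ and $\|\nabla^2A\|\le C/h^2$.

Fix a triple and write $x=x_i$. Put $\Delta=G(z)-G(x)=-s+e-(b(z)-b(x))$. Then $|e|\le2|s|$, $|\Delta|\le C|s|$, and
\[
\psi(z)-\psi(x)=g(z)-g(x)-G(x)^\top A(x)\Delta-\tfrac12\Delta^\top A(x)\Delta-\tfrac12G(z)^\top\big(A(z)-A(x)\big)G(z).
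\]
Let $\equiv$ denote equality up to a term $a_i\cdot s$, where $a_i$ depends only on $i$. By Taylor's theorem,
\begin{align*}
g(z)-g(x)&\equiv\tfrac12s^\top A(x)s+O\big(|s|^2\min\{1,|s|/h\}\big),\\
G(x)^\top A(x)\Delta&\equiv O\big(\ell|e|+\ell\,|b(z)-b(x)-\nabla b(x)s|\big),\\
\Delta^\top A(x)\Delta&=s^\top A(x)s+O\big(|s||e|+|s||b(z)-b(x)|\big),\\
G(z)^\top\big(A(z)-A(x)\big)G(z)&\equiv O\big(\ell|s|^2/h+\ell^2|s|^2/h^2\big).
\end{align*}
In the last line we first replaced $G(z)$ by $G(x)$ and then expanded $A$.

The two terms $s^\top A(x)s$ cancel. If $|s|\le4\ell$, the total remainder is $O(\ell|e|+(\ell/h+\beta(x))|s|^2)$. If $|s|>4\ell$, it is $O(|s|^2)$. The same calculation applies at $x_j$, where $\Delta=s'-e'-(b(z)-b(x_j))$. Subtract the two expansions and integrate against $\pi$. The linear terms vanish by \eqref{eq:mart}. Finally, $\int(|e|+|e'|)\,d\pi\le C\sqrt{\|r\|_n\Gamma(r,\phi)}$ by \eqref{eq:defect} and the Cauchy--Schwarz inequality.
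\end{proof}

\begin{thm}\label{thm:poly}
Let $d\ge5$.
\begin{enumerate}
\item[(i)] For every admissible $M$ above a sufficiently large constant,
\[
\Risk(M)\le C\Big(M^2\ell_M^4+\ell_M^2/M+\big(\ell_M\,n^{-2/d}\big)^{4/5}\Big).
\]
\item[(ii)] Let $d\ge9$ and $M=n^\mu$ with $\mu=\max\big\{\frac2{3d+8},\frac{4(d-4)}{d(5d+4)}\big\}$. Then
\[
\Risk(M)\le Cn^{-\alpha}(\log n)^{4/(d+4)},\qquad \alpha=\min\Big\{\frac8{3d+8},\frac{12}{5d+4}\Big\}>\frac2d .
\]
The radius $M=n^{1/(2d)}$ also gives an exponent strictly larger than $2/d$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Work on $\G_M$, in the notation of Lemma~\ref{lem:compare}, and write $\Gamma=\Gamma(r,\phi)$. By Lemma~\ref{lem:zero} and Lemma~\ref{lem:ext}(ii) with $g=0$, we may assume that $|\nabla\phi|\le\ell:=C\ell_M$ on $\R^d$. Apply Lemma~\ref{lem:cancel} with $f=f^*$, $b=0$ and $h=(\ell\rho^2)^{1/5}$. Here $h\ge\ell$ because $\ell^2=o(\rho)$.

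If $|s|>4\ell$ then $|e|\ge|s|/2$, and likewise for $s'$. Thus $T\le16D_\phi$ on $\ell$-long triples. Write
\begin{equation}\label{eq:split}
\ip w{f^*}=\ip w{f^*-\psi}+\ip r\psi-\ip{r^0}\psi .
\end{equation}
Since $\Gamma(r^0,\phi)=0$, \eqref{eq:compare} gives
\[
\|w\|_n^2+M\Gamma\le h^2\|w\|_n+C\ell\sqrt\Gamma+C\Gamma+C\ell\rho^2/h .
\]
For large $M$, Young's inequality yields $\|w\|_n^2\le C(h^4+\ell^2/M+\ell\rho^2/h)$. Now apply \eqref{eq:transfer}. The complement of $\G_M$ contributes at most $2n^{-2}$.

(ii) For $M=n^\mu$, the three terms in (i) are at most $(\log n)^{4/(d+4)}$ times $n^{-\alpha_1}$, $n^{-\alpha_2}$ and $n^{-\alpha_3}$, where
\[
\alpha_1=\frac{4-2d\mu}{d+4},\qquad \alpha_2=\frac{2+(d+8)\mu}{d+4},\qquad \alpha_3=\frac45\Big(\frac2d+\frac{1+2\mu}{d+4}\Big).
\]
At $\mu=\frac2{3d+8}$ we have $\alpha_1=\alpha_2=\frac8{3d+8}$. At $\mu=\frac{4(d-4)}{d(5d+4)}$ we have $\alpha_1=\alpha_3=\frac{12}{5d+4}$. Since $\alpha_1$ decreases in $\mu$ while $\alpha_2$ and $\alpha_3$ increase, the first claim follows. At $\mu=\frac1{2d}$ the exponents are $\frac3{d+4}$, $\frac{5d+8}{2d(d+4)}$ and $\frac{12(d+3)}{5d(d+4)}$. Each exceeds $2/d$ when $d\ge9$.
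\end{proof}

\subsection{Growing the Radius Rather Than Fixing It}\label{sec:iff}

It remains to treat $5\le d\le8$ and to show that no bounded radius suffices. Both follow from one fact: a function that nearly attains $V$ has almost no curvature at scales much larger than the spacing $\rho$ of the design. For a sequence of random functions $\phi\in\U$, indexed by $n$, define the \emph{deficit}
\[
\dfc(\phi)=\limsup_{n\to\infty}\rho^{-2}\,\E\big[V-\ip\xi\phi\big].
\]
We first show that functions of very small amplitude can have small deficit. For fixed $K\ge1$, let $\phi_K$ maximize $\ip\xi\phi$ over the $\phi\in\F_1$ with $\|\phi\|_\infty\le K^2\rho^2$.

\begin{lem}\label{lem:small}
We have $\dfc(\phi_K)\le CK^{2-d/2}$.
\end{lem}

\begin{proof}
Put $t=K\rho$ and condition on the design. The class $\U$ has a $t^2/2$-net for $\|\cdot\|_\infty$ with at most $\exp(Ct^{-d})$ elements \citep[Theorem 2.7.1]{VW}. Convolving them with $\theta_t$ gives a $t^2$-net $\mathcal C$. Define
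\[
X_g=\sup\{\ip\xi{\phi-g}\mid\phi\in\F_1,\ \|\phi-g\|_\infty\le t^2\}.
\]
By symmetry $\E X_g=\E X_{-g}$, and by convexity $X_g+X_{-g}\le2X_0$. Hence $\E X_g\le\E X_0=\E\ip\xi{\phi_K}$. Each $X_g$ is $t^2n^{-1/2}$-Lipschitz in $\xi$. Lemma~\ref{lem:width} and Gaussian concentration now give
\[
\E V\le\E\max_{g\in\mathcal C}\ip\xi g+\E\max_{g\in\mathcal C}X_g\le\E X_0+Cn^{-1/2}t^{2-d/2}.
\]
The last term equals $CK^{2-d/2}\rho^2$.
\end{proof}

The next proof moves the points with positive noise in one direction and the other points in the opposite direction, without changing the law of the data. Using two opposite deformations to cancel first-order terms is familiar from Mermin--Wagner arguments in statistical mechanics.

\begin{lem}\label{lem:flat}
Suppose that $p$ is $C^1$. For every $\eta>0$ there are $\gamma>0$ and $L_0$ such that $\dfc(\phi)\le\gamma$ and $L\ge L_0$ imply
\[
\limsup_{n\to\infty}\ \E\int_B\|\nabla^2\phi*\theta_{L\rho}\|\,dx\le\eta .
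\]
\end{lem}

\begin{proof}
Fix a smaller concentric ball $B'$ with $\operatorname{Vol}(B\setminus B')\le\eta/2$. Let $N\ge2$ be an integer, and put
\[
\mathcal S=\{N^{-2a}\mid a=1,\dots,N^{d+4}\},\qquad \gamma=(\min\mathcal S)^2 .
\]
Choose $K$ with $\dfc(\phi_K)\le\gamma$. Fix coordinates $k,l$, and put $\ell=L\rho$, $q=\partial_l(\phi-\phi_K)$ and $q_i=q(x_i)$. The function $q$ is $2$-Lipschitz. We will prove
\begin{equation}\label{eq:goal}
\limsup_{n\to\infty}\ \E\int_{B'}|\partial_kq*\theta_\ell|\le C/N+C\gamma^{-1/2}L^{-1/4}.
\end{equation}
In this proof, constants may depend on $B'$ but not on $N,K,L$. We have $\|\nabla^2\phi_K*\theta_\ell\|\le CK^2/L^2$ on $B'$, and $\|\nabla^2\phi*\theta_\ell\|\le1$ everywhere. The lemma therefore follows from \eqref{eq:goal} by taking first $N$ and then $L$ large.

\emph{Step 1: moving the design.} For $v\in\mathcal S$, let
\[
S_v=\{(i,j)\mid |x_i-x_j|\le N\rho,\ \ v\rho/N<|q_i-q_j|\le Nv\rho\}.
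\]
These sets are disjoint, and their expected total size is at most $CN^dn$. So for each $n$ we can fix a nonrandom $v\in\mathcal S$ with $\E|S_v|\le Cn/N^4$.

Let $\zeta$ be a smooth cutoff that is supported in the interior of $B$ and equals $1$ near $B'$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis, pick $k'\ne k$, and set
\[
\varphi(x)=\zeta(x)\,x\cdot\mathbf e_{k'},\qquad F=(\partial_{k'}\varphi\,\mathbf e_k-\partial_k\varphi\,\mathbf e_{k'})/p .
\]
Then $pF$ is divergence free and equals $\mathbf e_k$ near $B'$. The flow $\Theta_t$ of $F$ thus preserves $p$, and $\Theta_tx=x+tF(x)+O(t^2)$. For $\tau\in\{-1,0,1\}$, put
\[
x_i^{(\tau)}=\Theta_{\tau v\rho\sgn\xi_i}\,x_i .
\]
The sample $(x_i^{(\tau)},\xi_i)_{i\le n}$ has the same law for all three values of $\tau$.

Let $r^{(\tau)}$ be the residual of $\xi$ after affine regression on the design $x^{(\tau)}$, and let $\pi^{(\tau)}$ be a plan for it. The associated quantities $Z,\Gamma,T,D_\phi$ refer to that design. We have $\|r^{(\tau)}\|_n\le\|\xi\|_n$ and $\E\|r^{(\tau)}-\xi\|_n\le Cn^{-1/2}=o(\rho^2)$. Every element of $\F_1$ differs from an element of $\U$ by an affine function, so $\E Z(r^{(\tau)})=\E V+o(\rho^2)$. Moreover,
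\[
|\phi(x_i^{(1)})+\phi(x_i^{(-1)})-2\phi(x_i)|\le Cv^2\rho^2 .
\]
For large $n$, it follows that
\begin{equation}\label{eq:gaps}
\sum_{\tau}\E\,\Gamma(r^{(\tau)},\phi)\le3\,\E\big[V-\ip\xi\phi\big]+Cv^2\rho^2+o(\rho^2)\le Cv^2\rho^2 .
\end{equation}
Each summand is nonnegative. The same bound holds for $\phi_K$.

\emph{Step 2: $q$ varies little along the plans.} The vector $e+e'$ equals $\nabla\phi(x_j^{(\tau)})-\nabla\phi(x_i^{(\tau)})+s+s'$. Subtracting the same vector for $\phi_K$ and using \eqref{eq:defect}, we get
\[
|q(x_i^{(\tau)})-q(x_j^{(\tau)})|^2\le C(D_\phi+D_{\phi_K}).
\]
Each point has moved by at most $Cv\rho$. By \eqref{eq:gaps} and $\E Z(r^{(\tau)})\le C\rho^2$, we therefore have
\begin{equation}\label{eq:moments}
\E\int|q_i-q_j|^2\,d\pi^{(\tau)}\le Cv^2\rho^2,\qquad \E\int|x_i-x_j|^2\,d\pi^{(\tau)}\le C\rho^2 .
\end{equation}
A pair with $|q_i-q_j|>v\rho/N$ satisfies $|q_i-q_j|>Nv\rho$, or satisfies $|x_i-x_j|>N\rho$, or lies in $S_v$. The first two kinds have expected mass at most $C/N^2$ by \eqref{eq:moments}. The third kind has mass at most $\|\xi\|_n(|S_v|/n)^{1/2}$, by the formula for the first marginal, and this also has expectation at most $C/N^2$. The Cauchy--Schwarz inequality now gives
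\begin{equation}\label{eq:first}
\E\int|q_i-q_j|\,d\pi^{(\tau)}\le Cv\rho/N .
\end{equation}

\emph{Step 3: the plans detect $\partial_kq$.} Put $\chi=\big(\mathbf 1_{B'}\sgn(\partial_kq*\theta_\ell)\big)*\theta_\ell$ and $\chi_i=\chi(x_i)$. Then
\[
|\chi|\le1,\qquad |\nabla\chi|\le C/\ell,\qquad \int\chi\,\partial_kq=\int_{B'}|\partial_kq*\theta_\ell| .
\]
Put $m=\sqrt L\rho$ and $\bar q=q*\theta_m$, so that $|q-\bar q|\le2m$, $|\nabla\bar q|\le2$ and $\|\nabla^2\bar q\|\le C/m$. Write $O_1(a)$ for a random variable whose expected absolute value is at most $Ca$.

Consider $I_\tau=\int\chi_i(q_i-q_j)\,d\pi^{(\tau)}$. Its integrand equals
\[
\chi_i\big(q_i-\bar q(z)\big)-\chi_j\big(q_j-\bar q(z)\big)-(\chi_i-\chi_j)\big(q_j-\bar q(z)\big).
\]
Expand $\bar q(z)$ about $x_i^{(\tau)}$ in the first term and about $x_j^{(\tau)}$ in the second. The linear parts integrate to zero by \eqref{eq:mart}, and the remainders are $O(T/m)$. The third term is $O\big((\sqrt T+\rho)(\sqrt T+m)/\ell\big)$. Since $\E\int T\,d\pi^{(\tau)}\le C\rho^2$, we obtain
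\[
I_\tau=\frac1n\sum_ir_i^{(\tau)}\chi_i\big(q_i-\bar q(x_i^{(\tau)})\big)+O_1(\rho/\sqrt L).
\]
Replacing $r^{(\tau)}$ by $\xi$ costs $O_1(mn^{-1/2})$, which is negligible. Expanding $\bar q(x_i^{(1)})$ about $x_i$ then gives
\begin{equation}\label{eq:flux}
I_0-I_1=\frac{v\rho}n\sum_i|\xi_i|\,\Psi(x_i)+O_1(\rho/\sqrt L),\qquad \Psi=\chi\,F\cdot\nabla\bar q=\chi\,\partial_k\bar q/p .
\end{equation}

The function $\Psi$ depends on the data, but it always satisfies $|\Psi|\le C$ and $\Lip(\Psi)\le C/m$. Let $\nu=\frac1n\sum_i|\xi_i|\delta_{x_i}-\E|\xi_1|\,p\,dx$ and $t=L^{1/4}\rho$. A variance calculation gives $\E\|\nu*\theta_t\|_{L^1}\le C(nt^d)^{-1/2}$, and $|\Psi-\Psi*\theta_t|\le Ct/m$. Hence $\int\Psi\,d\nu=O_1(L^{-1/4})$. Integration by parts gives $|\int\chi\,\partial_k(q-\bar q)|\le Cm/\ell$. Thus \eqref{eq:flux} becomes
\[
I_0-I_1=v\rho\,\E|\xi_1|\int_{B'}|\partial_kq*\theta_\ell|+O_1(\rho L^{-1/4}).
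\]
By \eqref{eq:first}, the left side is $O_1(v\rho/N)$. Since $v\ge\sqrt\gamma$, this proves \eqref{eq:goal}.
\end{proof}

We can now show that growth of the radius is exactly what beats $n^{-2/d}$. The lower bound uses a rapidly oscillating regression function, as \citet{Peng} and \citet{Wang} do in the Lipschitz case.

\begin{thm}\label{thm:iff}
Let $d\ge5$ and suppose that $p$ is $C^1$.
\begin{enumerate}
\item[(i)] If $1\le M_n\le\overline M$ for some constant $\overline M$, then $\liminf_nn^{2/d}\,\Risk(M_n)>0$. Here $M_n$ may depend on the data.
\item[(ii)] If $M_n\to\infty$ and $M_n=o\big(n^{(d-4)/d^2}(\log n)^{-2/d}\big)$, then $n^{2/d}\,\Risk(M_n)\to0$.
\end{enumerate}
\end{thm}

\begin{proof}
Write $M=M_n$. Since $0\le V\le\|\xi\|_n$, an event of probability $O(n^{-2})$ contributes $O(1/n)=o(\rho^2)$ to $\E V$. Such events therefore do not affect deficits.

(i) Let $h^2=\epsilon\rho$ for a small constant $\epsilon$, and let $f^*(x)=h^2\cos(x\cdot\mathbf e_1/h)$. This function lies in $\F_1$. By Theorem~\ref{thm:unif}(i) with $g=0$, we have $\|\fh\|_\infty=O(\rho)$ on $\G$. Define $\phi=\fh/M$ on $\G$ and $\phi=0$ elsewhere, so that $\phi\in\U$. Comparing the empirical risks of $\fh$ and $M\phi_K$ gives, on $\G$,
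\[
\ip\xi\phi\ge\ip\xi{\phi_K}-\frac{\|M\phi_K-f^*\|_n^2}{2M}\ge\ip\xi{\phi_K}-\tfrac12\big(\epsilon\rho+\overline MK^2\rho^2\big)^2 .
\]
Since $K$ is arbitrary, Lemma~\ref{lem:small} shows that $\dfc(\phi)\le\epsilon^2/2$. Given $\eta>0$, take $\gamma$ and $L=L_0$ from Lemma~\ref{lem:flat}, and choose $\epsilon^2\le\gamma$.

Fix a nonzero smooth function $\zeta_0$ with values in $[0,1]$ and support in $\frac12B$. Put $\zeta(x)=\zeta_0(x)\cos(x\cdot\mathbf e_1/h)$. Since $h\to0$ and $L\rho/h\to0$, we have $\int\zeta\,(\partial_1^2f^**\theta_{L\rho})\to-\frac12\int\zeta_0$. Write $f^*=M\phi-(\fh-f^*)$ and integrate the second part by parts twice. On $\G$, this gives
\[
c\le\overline M\int_B\|\nabla^2\phi*\theta_{L\rho}\|+Ch^{-2}\|\fh-f^*\|_2 ,
\]
with $c,C$ independent of $\eta$. Choose $\eta=c/(4\overline M)$ and take expectations. We get $\E[\mathbf 1_\G\|\fh-f^*\|_2]\ge c'\epsilon\rho$ for large $n$. The truncation in $\Risk$ is inactive on $\G$, so (i) follows from Jensen's inequality.

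(ii) The growth condition says that $\varepsilon_M=o(\rho)$, and it implies $M\rho^2\to0$. Use the notation of Lemma~\ref{lem:compare}, and redefine $\phi=0$ off $\G_M$. Comparing $\fh_0$ with $M\phi_K$ gives $\ip\xi\phi\ge\ip\xi{\phi_K}-\frac12MK^4\rho^4$ on $\G_M$, for every $K$. Hence $\dfc(\phi)=0$.

Fix $K$ and $\eta$, and then fix $L\ge L_0$ much larger than $K$. Constants below do not depend on these parameters. Apply Lemma~\ref{lem:cancel} with
\[
f=f^*,\qquad \ell=2L\rho,\qquad h=\rho^{2/3},\qquad b=\nabla\phi*\theta_{L\rho}*\theta_{L\rho}.
\]
Put $H=\|\nabla^2\phi*\theta_{L\rho}\|\le1$. Then $\beta(x)\le C\ell^{-d}\int_{B(x,5\ell)}H\le C$. The normalized count $\lambda(x)=\#\{i\mid|x_i-x|\le5\ell\}/(n\ell^d)$ vanishes outside $(1+5\ell)B$ and satisfies $\E\lambda(x)^2\le C$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:flat},
\begin{equation}\label{eq:beta}
\limsup_n\E\|\beta\|_n^2\le C\limsup_n\E\int H\lambda\le C\sqrt\eta .
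\end{equation}

Now work on $\G_M$. By \eqref{eq:compare}, $\|w\|_n\le C\rho$ and $\Gamma(r,\phi)\le C\rho^2/M=o(\rho^2)$. Also $\|r-\xi\|_n\le\|w\|_n+C\varepsilon_M\le C\rho$ and $\|\phi-\phi_K\|_\infty=o(\rho)$. Therefore
\[
\Gamma(r,\phi_K)=\Gamma(r,\phi)+\ip r{\phi-\phi_K}\le V-\ip\xi{\phi_K}+o(\rho^2).
\]
By \eqref{eq:landau}, $|\nabla\phi_K|\le5K\rho$ on $B$. The definition of $D_{\phi_K}$ then gives $T\le2D_{\phi_K}+CK^2\rho^2$. As $L$ is much larger than $K$, it follows that $T\le4D_{\phi_K}$ on $\ell$-long triples. The integral in Lemma~\ref{lem:cancel} is thus at most
\[
C\,\Gamma(r,\phi_K)+CK^2\rho^2\|r\|_n\|\beta\|_n .
\]
The other two terms in that lemma are $o(\rho^2)$, because $\Gamma(r,\phi)=o(\rho^2)$ and $\ell/h\to0$.

The same estimates hold for $r^0$, and $|\ip w{f^*-\psi}|\le C\rho h^2=o(\rho^2)$. By \eqref{eq:compare} and \eqref{eq:split},
\[
\|w\|_n^2\le C\big(V-\ip\xi{\phi_K}\big)+CK^2\rho^2\|\beta\|_n+o(\rho^2),
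\]
uniformly over $f^*\in\F_1$. Combining this with \eqref{eq:transfer}, \eqref{eq:beta} and Lemma~\ref{lem:small}, we find
\[
\limsup_n\rho^{-2}\,\Risk(M)\le CK^{2-d/2}+CK^2\eta^{1/4}.
\]
Let $\eta\to0$ and then $K\to\infty$.
\end{proof}

Since $\|\cdot\|_2\le\|\cdot\|_\infty$, part (i) matches Theorem~\ref{thm:unif}(i). For $d\ge5$ and every fixed $M>1$, the worst-case uniform error over $\F_1$ has order $n^{-1/d}$, and the worst-case excess risk has order $n^{-2/d}$.

\section{Discussion}\label{sec:disc}

\citet{GHMNX} increase the radius so that the class eventually contains $f^*$. Our results give a second reason to do so. For $d\ge5$, growth of the radius lowers the order of the worst-case risk even when $f^*$ is known to lie in $\F_1$. Bounds that increase with the size of the class cannot detect this effect.

Our hypotheses are somewhat stronger than those of their Theorems~7 and~8. We assume throughout that the design density is bounded above and below, and in Theorem~\ref{thm:iff} that it is $C^1$. The condition for uniform consistency and the uniform rates for fixed $M>1$ are sharp. We do not claim that the exponent in Theorem~\ref{thm:poly} is optimal, and it remains below the minimax exponent $4/(d+4)$. For $5\le d\le8$ we prove that the gain is unbounded, but not that it is polynomial. We also do not know whether a growing radius improves the uniform error.

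\end{document}
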